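\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\KL}{KL}

\title{Second-Order Online Learning Without Secrets:\\
A Sharp Memory Threshold at Frequent Directions}
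\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order online methods achieve $\cO(\deff\log T)$ regret on curved losses, where $\deff$ is the effective dimension of the data. For features in $\R^d$, the \emph{Frequent Directions} (FD) sketch attains this bound while storing about $d\cdot\deff$ numbers. FD is known to be an optimal covariance sketch, but a learner only has to predict, and might manage with much less. We show that it cannot, if it is deterministic or if the adversary can read its memory. For such learners on streams of rank $k$, the minimax regret undergoes a phase transition at $\Theta(dk\log T)$ bits, provided $T\ge k^5$ and $d$ is polynomial in $T$. Above this threshold the regret is $\wt\Theta(k)$, and a constant factor below it the regret is $\wt\Omega(k^2)$. We then introduce \textsc{Refreshed-ONS}, which achieves $\wt\cO(k^2)$ regret with only $\wt\cO(k^2)$ bits. Hence the minimax regret is $\wt\Theta(k^2)$ on the whole range between these two budgets. For polynomially decaying spectra we determine the optimal regret--memory trade-off over a polynomial range of budgets, and we extend the lower bound to the Gaussian kernel.
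\end{abstract}

\section{Introduction}

In \emph{online convex optimization} (OCO) with linear predictions, a player receives a point $\mb x_t\in\R^d$ at each of $T$ rounds, makes a prediction, and pays a convex loss. Its regret is its excess loss over the best fixed linear function. In \emph{kernel OCO} (KOCO), the competitor is a function in a reproducing kernel Hilbert space.

\textbf{First- and second-order methods.} Gradient descent stores one vector and has $\cO(\sqrt T)$ regret \citep{zinkevich}. On curved losses, \emph{online Newton step} (ONS) stores a $d\times d$ matrix and has $\cO(d\log T)$ regret \citep{hazan}. \citet{kons} showed that its kernel version, KONS, replaces $d$ in the regret by the effective dimension $\deff$, at a cost of $\cO(t^2)$ space in round $t$. They then studied how much of this space can be given up. Their \textsc{Sketched-KONS} multiplies the space by $\gamma^2$ and the regret by $1/\gamma$. They closed by asking for better sketches, with \emph{Frequent Directions} (FD, \citealp{fd}) as the example to follow.

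\textbf{Sketched second-order methods.} With explicit features, ONS combined with FD \citep{luo} recovers the regret of KONS with $\cO(d\cdot\deff)$ numbers. It is deterministic and needs no assumption on the adversary. FD has since become a standard ingredient of memory-efficient preconditioning \citep{rfd,sketchy,lightons}. For general kernels, later work improved the trade-off with Nystr\"om projections \citep{pros,pkawv,liliao}. All of these are upper bounds.

\textbf{Memory lower bounds.} FD is space-optimal for approximating a covariance matrix \citep{fd}. That proof rec	overs the principal subspace from the output, so it does not apply to a player who outputs one number per round. \citet{dagan} proved $\Omega(d^2)$ bounds for computing a linear predictor from a stream. Memory lower bounds are also known for regression and classification from random examples \citep{sharan,brown,openai}, for convex optimization and feasibility \citep{marsden,blanchard,menart}, and for prediction with experts \citep{peng}. For kernels, \citet{cms} limit the number of kernel evaluations or the rank of the approximation. To our knowledge, none of these results says how much memory is needed for a regret of order $\deff$ when $\deff\ll d$.

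\textbf{Contributions.} We answer this question for players that keep no secrets: deterministic players, and randomized players facing a \emph{white-box} adversary \citep{ajtai}, who reads their memory but cannot foresee their coins. For streams of rank $k$ and $T\ge k^5$, we obtain the following picture.
\begin{center}
\begin{tabular}{ll}
\hline
Memory in bits & Minimax regret\\
\hline
from $\wt\cO(k^2)$ up to $c\,dk\log T$ & $\wt\Theta(k^2)$\\
at least $c'\,dk\log(dT)$ & $\wt\Theta(k)$\\
\hline
\end{tabular}
\end{center}
When $d$ is polynomial in $T$, the memory of FD is thus optimal up to a constant factor. Falling short of it squares the regret, after which nearly all of the remaining memory can be discarded. The lower bound (Sect.~\ref{sec:lower}) holds for arbitrary prediction rules and unlimited computation. It also shows that FD gives the optimal trade-off for polynomial spectra over a range of budgets, and it applies to the Gaussian kernel. The matching algorithm (Sect.~\ref{sec:upper}) has a deterministic variant whose regret stays polylogarithmic in $T$ far below the threshold. The restriction to players without secrets is necessary (Sect.~\ref{sec:disc}).

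\section{Background}\label{sec:background}

\textbf{Notation.} Vectors and matrices are in bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $(\mb B)_+$ for the positive part of a symmetric matrix, $h$ for differential entropy, and $I$ for mutual information. Logarithms are natural, $d,T\ge2$, and $\Lambda=\log(dT)$. A tilde on an asymptotic symbol hides powers of $\Lambda$.

\textbf{Online convex optimization.} In round $t$ the adversary picks $\mb x_t\in\R^d$ with $\|\mb x_t\|\le1$ and a loss $\ell_t$. The player sees $\mb x_t$, predicts $\wh y_t\in[-1,1]$, and then observes $\ell_t$. The regret is
\[
R_T=\sum_{t=1}^T\ell_t(\wh y_t)-\min_{\|\mb w\|\le1}\sum_{t=1}^T\ell_t(\mb x_t\tp\mb w).
\]
In KOCO the minimum is over the unit ball of the kernel's Hilbert space. We use the loss assumptions of \citet{luo} and \citet{kons}, in scalar form, and treat $L$ and $\sigma>0$ as constants.
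\begin{assumption}\label{as:lip}
Each $\ell_t$ is differentiable on $[-1,1]$, with $|\ell_t'|\le L$.
\end{assumption}
\begin{assumption}\label{as:curv}
For $a,b\in[-1,1]$, we have $\ell_t(b)\ge\ell_t(a)+\ell_t'(a)(b-a)+\frac\sigma2\ell_t'(a)^2(b-a)^2$.
\end{assumption}
Our upper bounds hold for all such losses. Our lower bounds use only the squared loss $(\wh y_t-y_t)^2$ with $y_t\in\{-1,0,1\}$, for which $L=4$ and $\sigma=1/8$.

\textbf{Effective dimension.} Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel matrix $\mb K_T$, which is $[\mb x_s\tp\mb x_t]_{s,t}$ unless another kernel is named. The \emph{rank} of a stream is that of $\mb K_T$. Define
\[
\deff(\alpha)=\sum_i\frac{\lambda_i}{\lambda_i+\alpha},\qquad \tail_j=\sum_{i>j}\lambda_i .
\]
An eigenvalue above $\alpha$ contributes at least $1/2$ to $\deff(\alpha)$, and any other contributes at least $\lambda_i/(2\alpha)$. Therefore
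\begin{equation}\label{eq:tail}
\deff(\alpha)\le k\quad\Longrightarrow\quad\lambda_{2k+1}\le\alpha\ \text{ and }\ \tail_{2k}\le2\alpha k .
\end{equation}
A stream of rank $k$ has $\deff(\alpha)\le k$ for every $\alpha>0$.

\begin{definition}
An \emph{$M$-bit player} carries a state in $\{0,1\}^M$ from each round to the next. Its prediction is any measurable function of $t$, the state, $\mb x_t$, and fresh random coins. Its next state is any measurable function of these and $\ell_t$. A \emph{white-box adversary} knows these functions and may read the state between rounds.
\end{definition}
Against a deterministic player, a white-box adversary is no stronger than a sequence fixed in advance, since the whole game can be simulated beforehand.

\textbf{The Frequent Directions baseline.} Alg.~\ref{alg:fd} is a variant of the FD-based method of \citet{luo}. We round its state so that bits can be counted. We also replace its projection by clipping, dropping the gradient when the clipped prediction is already optimal, in the manner of \citet{cutkosky}. This allows comparators whose predictions leave $[-1,1]$, which we need in Sect.~\ref{sec:upper}.

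\begin{algorithm}[t]
\caption{\textsc{FD-ONS}}\label{alg:fd}
\begin{algorithmic}[1]
\REQUIRE sketch parameter $j$, regularization $\alpha$
\STATE $\mb u_1=\mb 0$, $\mb B_0=\mb 0$; throughout, $\mb A_t=\mb B_t+\alpha\mb I$
\FOR{$t=1,\dots,T$}
\STATE receive $\mb x_t$, set $\bar y_t=\mb x_t\tp\mb u_t$, and predict its clipping $\wh y_t$ to $[-1,1]$
\STATE set $\dot g_t=\ell_t'(\wh y_t)$; if $\dot g_t(\bar y_t-\wh y_t)<0$, reset $\dot g_t=0$
\STATE $\mb B_t^+=\mb B_{t-1}+\sigma\dot g_t^2\mb x_t\mb x_t\tp$
\STATE $\mb u_{t+1}=\mb u_t-\dot g_t\big(1+\sigma\dot g_t(\bar y_t-\wh y_t)\big)(\mb B_t^++\alpha\mb I)^{-1}\mb x_t$
\STATE $\mb B_t=(\mb B_t^+-\rho_t\mb I)_+$, where $\rho_t$ is the $(2j+1)$-th largest eigenvalue of $\mb B_t^+$ (zero if there is none)
\STATE write $\mb B_t=\mb F_t\mb F_t\tp$ with $2j$ columns; round $\mb F_t$ and $\mb u_{t+1}$ toward zero at precision $(dT)^{-\cO(1)}$
\ENDFOR
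\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:fd}
Run Alg.~\ref{alg:fd} with $1\le\alpha\le T$ for at most $T$ rounds, on points in $\R^r$ with $j\le r\le d$ and $\|\mb x_t\|^2\le d$. It uses $\cO(rj\Lambda)$ bits. For every $\|\mb v\|\le2$ and all $y_t^*\in[-1,1]$, with $e_t=\mb x_t\tp\mb v-y_t^*$,
\[
\sum_t\big(\ell_t(\wh y_t)-\ell_t(y_t^*)\big)=\cO\Big(\alpha+j\Lambda+\frac{\tail_j}{\alpha}+\sum_t\big(|e_t|+e_t^2\big)\Big).
\]
\end{proposition}
By Eq.~\ref{eq:tail}, if $\deff(\alpha)\le k$, then $\cO(dk\Lambda)$ bits suffice for $R_T=\cO(\alpha+k\Lambda)$. For $d$ polynomial in $T$, this is the guarantee of KONS.

\section{Lower Bound by Resampling}\label{sec:lower}

We now show that this much memory is needed. The parameter $\lambda$ below lets us fit the hard stream under a prescribed spectrum.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $6\le k\le d/2$ and $k\le\lambda\le T/k$. For every $M$-bit player there is a white-box adversary, using the squared loss, whose streams have rank at most $k$, satisfy $\|\mb K_T\|\le\lambda$ and $\|\mb x_t\|^2\le k\lambda/T$, and force
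\[
\E R_T\ \ge\ c\,\max\Big\{k,\ \min\Big\{\frac{k^2}{\log k},\ \sqrt{k\lambda}\,\exp\Big(-\frac{120M}{dk}\Big)\Big\}\Big\}.
\]
For a deterministic player, one fixed stream forces this regret.
\end{theorem}

The usual lower bound spends one new direction on each unpredictable label, and so stops at $k$. We spend one new direction on $n\approx k/3$ unpredictable labels. The adversary draws a Gaussian matrix $\mb U\in\R^{p\times2n}$, with $p=d-2n$, and reuses it in every epoch. Each epoch starts from $n$ random combinations $\mb V$ of the columns of $\mb U$ and a vector $\mb s$ of $n$ random signs. The adversary then shows the columns of
\[
\mb V'=\mb V+\mb z\mb q\tp,\qquad \mb q=\mb s/\sqrt n .
\]
A comparator that cancels $\mb U$ can read all $n$ signs from the single direction $\mb z$.

For a generic $\mb z$, the player could also read them, using a small projection of $\mb U$. The adversary therefore obtains $\mb z$ by \emph{resampling} $\mb V\mb q$ from its conditional law given the player's state and the rest of $\mb V$. Then $\mb V'$ is distributed like $\mb V$, jointly with the state and the signs, and so says nothing about $\mb s$. What must be shown is that $\mb z$ is not negligible.

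\begin{lemma}\label{lem:resample}
Let $\mb U\in\R^{p\times2n}$ have i.i.d.\ $\cN(0,1)$ entries. Let $\Sigma$ be a random variable that takes at most $e^{n\delta}$ values and may depend on $\mb U$. Let $H\subseteq\R^p$ be a subspace determined by $\Sigma$, with $\dim H\ge p/2$ and projector $\mb P_H$. Independently, draw a Haar orthogonal $\mb O\in\R^{2n\times2n}$, with first $n$ columns $\mb O_n$, and a uniform $\mb s\in\{\pm1\}^n$. Put
\[
\mb V=\mb U\mb O_n,\qquad\mb q=\mb s/\sqrt n,\qquad\mb v=\mb P_H\mb V\mb q .
\]
Draw $\mb v'$ afresh from the conditional law of $\mb v$ given $\omega=(\Sigma,\mb O,\mb s,\mb V-\mb v\mb q\tp)$, and let $\mb z=\mb v'-\mb v$ and $\mb V'=\mb V+\mb z\mb q\tp$. Then
\begin{itemize}
\item[\textbf{(1)}] $\mb V'$ has i.i.d.\ $\cN(0,1)$ entries, and $\mb s$ is independent of $(\Sigma,\mb O,\mb V')$;
\item[\textbf{(2)}] if $2e\varepsilon^2<1$, then
$\displaystyle\ \Prob\big(\|\mb z\|\le\varepsilon\sqrt p\big)\le\frac{4(\delta+\log2)}{p\,\log\big(1/(2e\varepsilon^2)\big)}$.
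\end{itemize}
\end{lemma}

The bound involves $\delta$, although $\Sigma$ can carry $n\delta$ nats. The reason is that half of the columns of $\mb U\mb O$ are never shown, and $\Sigma$ was fixed before they were chosen. This gain of a factor $n$ places the threshold at $dk$ and not at $d$.

\begin{algorithm}[t]
\caption{Resampling adversary}\label{alg:adv}
\begin{algorithmic}[1]
\REQUIRE sizes $n,p$, epochs $J$, repetitions $m$, bias $\theta$, scale $\kappa$, threshold $\varepsilon$
\STATE draw $\mb U$; fix a $\frac1{2J}$-net of the unit sphere of $\R^p$; start an empty list $\cL$
\FOR{epoch $i=1,\dots,J$}
\STATE read the player's state $S$; set $\Sigma=(S,\cL)$ and $H=\operatorname{span}(\cL)^\perp$
\STATE generate $\mb O,\mb s,\mb z,\mb V'$ as in Lem.~\ref{lem:resample}
\IF{$\|\mb U\|\le5\sqrt p$, $\|\mb V'\|\le5\sqrt p$ and $\|\mb z\|>\varepsilon\sqrt p$}
\STATE set $\mb X=\dfrac{\kappa}{6\sqrt p}\begin{pmatrix}\sqrt p\,\mb O_n\\ \mb V'\end{pmatrix}\in\R^{d\times n}$
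\STATE for $j=1,\dots,n$, show column $j$ for $m$ rounds, with independent $\pm1$ labels of mean $\theta s_j$
\STATE append to $\cL$ a net point closest to $\mb z/\|\mb z\|$
\ELSE
\STATE show $\mb x_t=\mb 0$ with label $0$ for $nm$ rounds
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Proof sketch.} Alg.~\ref{alg:adv} applies the lemma in up to $J\approx n/\log n$ epochs. The list $\cL$ keeps the new directions nearly orthogonal, so one short comparator fits all epochs. The list is coarse enough to be counted as a small addition to the player's memory. Each of the $nJ$ signs is revealed slowly through noisy labels, and costs the player constant regret. The full proof is in App.~\ref{app:lower}.

\begin{corollary}\label{cor:threshold}
Let $6\le k\le d/2$ and $T\ge k^5$. Against white-box adversaries, every player with at most $dk\log(T)/1200$ bits has worst-case expected regret $\Omega(k^2/\log k)$ on streams of rank at most $k$.
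\end{corollary}

\textbf{Comparison to FD.} Suppose that $d$ is polynomial in $T$ and $k/\log k\gg\log T$. By Prop.~\ref{prop:fd} and Cor.~\ref{cor:threshold}, the memory needed for $\cO(k\log T)$ regret is $\Theta(dk\log T)$ bits. FD also remains optimal for some budgets that are too small to hold $\deff$ directions.

\begin{corollary}\label{cor:poly}
Fix $\beta>1$ and consider the squared loss on streams with $\lambda_i\le Ti^{-\beta}$ for all $i$. Let $T$ be large, $T^{1/(\beta+3)}\le k\le T^{1/(\beta+1)}$, and $2k\le d\le T^{\cO(1)}$. The minimax regret of $dk$-bit players against white-box adversaries is $\wt\Theta\big(\sqrt{Tk^{1-\beta}}\big)$, and Alg.~\ref{alg:fd} attains it.
\end{corollary}

At the top of this range the regret is $\wt\Theta(T^{1/(\beta+1)})$, as with unlimited memory. Within the range, multiplying the space by $\gamma^2$ multiplies the optimal regret by $\gamma^{1-\beta}$. The exchange rate of \textsc{Sketched-KONS}, now measured from the memory of FD, is therefore the true one exactly when $\beta=2$.

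\begin{corollary}\label{cor:gauss}
Consider KOCO with the kernel $\exp(-\|\mb x-\mb x'\|^2/2)$ on $\R^d$, with $6\le k\le d/2$ and $T\ge k^{12}$. For every $dk$-bit player, a white-box adversary forces $\E R_T\ge c'k^2/\log k-2$ on streams with $\deff(1)\le k+2$, where $c'>0$ is absolute.
\end{corollary}

\textbf{Comparison to KOCO algorithms.} KONS has $\cO(k\log T)$ regret on these streams. Matching it thus takes at least the space of a dictionary of $\deff$ input points, up to logarithms. This holds however the player represents its model, including when it drops, merges, or creates atoms.

\section{Refreshed ONS}\label{sec:upper}

Thm.~\ref{thm:lower} stops at about $k^2$, and we show that no adversary can do much better. A random projection to $\cO(k)$ dimensions preserves any $k$-dimensional subspace chosen before it. A white-box adversary can answer with a direction in the null space of the projection, but that uses up one dimension, and the next projection will preserve the enlarged subspace. The player need not detect these events. It draws a projection for every dyadic window of time and follows the windows that predict well.

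We take $T$ to be a power of two, padding if necessary. A \emph{window} is a set $\{a2^b+1,\dots,(a+1)2^b\}\subseteq\{1,\dots,T\}$. There are fewer than $2T$ windows, and each round lies in $\cO(\Lambda)$ of them. A \emph{sign sketch} is an $r\times d$ matrix with $2r$-wise independent uniform entries $\pm r^{-1/2}$, stored as a seed of $\cO(r\log d)$ bits.

\begin{algorithm}[t]
\caption{\textsc{Refreshed-ONS}}\label{alg:refresh}
\begin{algorithmic}[1]
\REQUIRE rank parameter $k$, sketch size $r$, rate $\eta=\min\{\sigma/2,1/(4L)\}$
\FOR{$t=1,\dots,T$}
\FOR{each window $I$ that starts at $t$}
\STATE draw a sign sketch $\bPi_I$, set $\pi_I=1$, and start a copy of Alg.~\ref{alg:fd} with $j=2k$, $\alpha=1$
\ENDFOR
\STATE for each $I\ni t$, pass $\bPi_I\mb x_t$ to its copy and obtain $\wh y_{t,I}$
\STATE predict $\wh y_t=\sum_{I\ni t}\pi_I\wh y_{t,I}\big/\sum_{I\ni t}\pi_I$, then pass $\ell_t$ to the copies
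\STATE for each $I\ni t$, multiply $\pi_I$ by $1+\eta\,\ell_t'(\wh y_t)(\wh y_t-\wh y_{t,I})$ and round down with relative error at most $1/T$
\STATE discard the windows that end at $t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg:refresh} is assembled from known tools: restarts on geometric intervals \citep{flh,daniely}, the Prod update \citep{prod}, and the replacement of exposed sketches by fresh ones \citep{beneliezer}. Its analysis uses determinant doubling \citep{abbasi}. Below, $c_0\ge2$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:upper}
Let $c_0(k+\log T)\le r\le d$ and $\mu\ge1/(dT)$. Alg.~\ref{alg:refresh} uses $\cO(rk\Lambda^2)$ bits, including its seeds. Against any white-box adversary whose streams satisfy $\deff(\mu)\le k$, with probability at least $1-1/T$,
\[
R_T=\cO\Big(k^2\Lambda^3+\Lambda\sqrt{Tk\mu\,d/r}\Big).
\]
In particular, $R_T=\cO(k^2\Lambda^3)$ on streams of rank at most $k$.
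\end{theorem}

\textbf{Proof sketch.} The determinant of the regularized covariance doubles $\cO(k\Lambda)$ times. Between doublings, the points stay near a subspace that is already determined, and all newly drawn sketches preserve it. These stretches split into $\cO(k\Lambda^2)$ windows in total, each costing $\cO(k\Lambda)$ regret plus an approximation error.

Together with Sect.~\ref{sec:lower}, this gives the phase transition.

\begin{corollary}\label{cor:step}
Let $\max\{6,\Lambda\}\le k\le d/2$ and $T\ge k^5$. Let $R^*(M)$ be the minimax expected regret of $M$-bit players against white-box adversaries, for the squared loss with labels in $[-1,1]$ and streams of rank at most $k$. For an absolute constant $c_1$,
\begin{align*}
\Omega(k^2/\log k)\le R^*(M)&\le\cO(k^2\Lambda^3)&&\text{if }\ c_1k^2\Lambda^2\le M\le dk\log(T)/1200,\\
\Omega(k)\le R^*(M)&\le\cO(k\Lambda)&&\text{if }\ M\ge c_1dk\Lambda .
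\end{align*}
\end{corollary}

The coins can also be removed. The sketches then become part of the player's program, which depends on $d,k,r,T$ but not on the data.

\begin{theorem}\label{thm:det}
Let $c_0(k+\log T)\le r\le d$ and $\gamma=r/d$. There is a fixed choice of sketches for which Alg.~\ref{alg:refresh} is deterministic, uses $\cO(\gamma\,dk\Lambda^2)$ bits, and satisfies, for every $\mu>0$ and every stream with $\deff(\mu)\le k$,
\[
R_T=\cO\Big(\big(k^2\Lambda^2+\sqrt{Tk\mu\Lambda}\big)\big/\gamma\Big).
\]
\end{theorem}

On streams of rank $k$ we may let $\mu\to0$. So the optimal regret of deterministic players is also $\wt\Theta(k^2)$ when their memory is below the threshold by a polylogarithmic factor.

\section{Discussion}\label{sec:disc}

\textbf{The role of secrecy.} Thm.~\ref{thm:lower} fails for randomized players whose coins are hidden. On a rank-$k$ stream fixed in advance, one sign sketch with $r=\cO(k+\log T)$, followed by Alg.~\ref{alg:fd}, has expected regret $\cO(k\Lambda)$ and uses $\wt\cO(k^2)$ bits (Props.~\ref{prop:fd} and~\ref{prop:sketch}). Exposing the state thus costs a factor $\wt\Theta(k)$ in regret, unless the memory is raised to that of FD. Our adversary needs to read the state fewer than $k$ times.

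\textbf{Short horizons.} Take $\lambda=T/k$ and $M\le dk$ in Thm.~\ref{thm:lower}. The regret is $\Omega(\sqrt T)$ whenever $k^2\le T\le k^4/\log^2k$. On this range of horizons, a player below the threshold cannot improve on the rate of gradient descent, although FD has regret $\cO(k\Lambda)$.

\textbf{Limitations and open problems.} We have not optimized constants, and our adversary is not computationally efficient. Three questions remain. First, for deterministic players far below the threshold, our bounds $\wt\Omega(k^2)$ and $\wt\cO(k^2/\gamma)$ do not match. Second, Cor.~\ref{cor:poly} does not cover the smallest budgets, and FD is not always optimal there. For large $d$, Thm.~\ref{thm:upper} with $k\asymp T^{2/(\beta+2)}$, $r\asymp d/k$ and $\mu\asymp Tk^{-\beta}$ gives regret $\wt\cO(T^{4/(\beta+2)})$ with $\wt\cO(d)$ bits, which beats the $\sqrt T$ bound of FD when $\beta>6$. Third, our algorithms use explicit features, and we give no matching upper bound for a kernel accessed only through evaluations.

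\appendix

\section{Preliminary results}

We use two standard facts \citep{vershynin}. A subset of the unit ball of an $N$-dimensional normed space contains an $\epsilon$-net of itself of size at most $(1+2/\epsilon)^N$. An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$. We also use that, for laws $P,Q$ and an event $E$, data processing gives
\begin{equation}\label{eq:fano}
P(E)\log\frac1{Q(E)}\le\KL(P\|Q)+\log2 .
\end{equation}

\begin{proposition}[\citealp{kons}, Lem.~3]\label{prop:logdet}
For $\mu>0$, $\log\Det(\mb I+\mb K_T/\mu)\le\deff(\mu)\big(1+\log(1+\|\mb K_T\|/\mu)\big)$.
\end{proposition}

The next statement is a standard subspace embedding bound with limited independence \citep[cf.][]{cw}.

\begin{proposition}\label{prop:sketch}
There is an absolute $c_2>0$ such that the following holds. Let $k/c_2\le r\le d$, let $\bPi$ be a sign sketch, and let $W$ be a fixed subspace of dimension at most $2k$. Each of these events has probability at least $1-e^{-c_2r}$: (i) $\|\bPi\mb x\|\ge\frac34\|\mb x\|$ for all $\mb x\in W$; (ii) $\|\bPi\|^2\le200\,d/r$.
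\end{proposition}

\begin{proof}
Polynomials of degree at most $2r$ in the entries have the same expectation as under full independence. For a unit $\mb x$ and even $q\le r$, Bernstein's moment bound shows that $\|\bPi\mb x\|^2-1$ has $L_q$ norm $\cO(\sqrt{q/r})$. With $q$ a small multiple of $r$, it exceeds $1/8$ in absolute value with probability at most $e^{-q}$. A union bound over a $1/4$-net of the unit sphere of $W$, of size at most $9^{2k}$, gives (i).

For a unit $\mb a\in\R^r$, comparison with Gaussian moments gives $\E\|\bPi\tp\mb a\|^{2r}\le r^{-r}\E(\chi_d^2)^r\le(3d/r)^r$. So $\|\bPi\tp\mb a\|^2>15e\,d/r$ with probability at most $(5e)^{-r}$. A $1/2$-net of size $5^r$ gives (ii).
\end{proof}

\begin{proposition}\label{prop:coin}
Let $0<\theta\le1/2$ and $m=\lceil1/(6\theta^2)\rceil$. Let $s$ be a uniform sign and, given $s$, let $y_1,\dots,y_m$ be independent signs of mean $\theta s$. If $\wh y_i$ depends only on $y_1,\dots,y_{i-1}$ and independent randomness, then $\Prob(s\wh y_i\le0)\ge1/4$. Moreover,
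\begin{equation}\label{eq:excess}
\E\big[(\wh y_i-y_i)^2-(\theta s-y_i)^2\,\big|\,s,\wh y_i\big]=(\wh y_i-\theta s)^2\ge\theta^2\,\mathbb I\{s\wh y_i\le0\}.
\end{equation}
\end{proposition}

\begin{proof}
The two conditional laws of the earlier labels have divergence at most $(m-1)\theta\log\frac{1+\theta}{1-\theta}\le3(m-1)\theta^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, so any test errs with probability at least $1/4$. Eq.~\ref{eq:excess} follows by expanding the squares.
\end{proof}

\section{Proofs for Section~\ref{sec:background}}

\begin{proof}[Proof of Prop.~\ref{prop:fd}]
Define the surrogate loss
\[
\wt\ell_t(y)=\dot g_t(y-\wh y_t)+\frac\sigma2\dot g_t^2(y-\wh y_t)^2=\frac{(1+\sigma\dot g_t(y-\wh y_t))^2-1}{2\sigma}.
\]
We have $\ell_t(\wh y_t)-\ell_t(y_t^*)\le-\wt\ell_t(y_t^*)$. If $\dot g_t$ was not reset, this is Asm.~\ref{as:curv}. If it was, then $\wh y_t$ minimizes $\ell_t$ on $[-1,1]$ and $\wt\ell_t=0$. Also, $|\wt\ell_t(y_t^*)-\wt\ell_t(\mb x_t\tp\mb v)|=\cO(|e_t|+e_t^2)$. It remains to bound $-\sum_t\wt\ell_t(\mb x_t\tp\mb v)$.

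Consider one step before rounding. Put $\mb A_t^+=\mb B_t^++\alpha\mb I$, $a=1+\sigma\dot g_t(\bar y_t-\wh y_t)\ge1$, and $b=\sigma\dot g_t^2\mb x_t\tp\mb A_{t-1}^{-1}\mb x_t$. The quadratic $\mb u\mapsto\frac12\|\mb u-\mb u_t\|^2_{\mb A_{t-1}}+\wt\ell_t(\mb x_t\tp\mb u)$ has Hessian $\mb A_t^+\succeq\mb A_t$, minimizer $\mb u_{t+1}$, and minimum
\begin{equation}\label{eq:min}
\frac1{2\sigma}\Big(\frac{a^2}{1+b}-1\Big)\ge-\frac{\log(1+b)}{2\sigma}=-\frac1{2\sigma}\log\frac{\Det\mb A_t^+}{\Det\mb A_{t-1}} .
\end{equation}
Let $\mb Q$ project onto the orthogonal complement of the top $j$ eigenvectors of $\sum_t\mb x_t\mb x_t\tp$. If $\rho_t>0$, then $\mb A_t^+-\mb A_t=\rho_t\mb P_t$ for a projector $\mb P_t$ of rank $2j+1$, and $\Tr(\mb Q\mb P_t)\ge j+1$. Hence
\[
\log\frac{\Det\mb A_t^+}{\Det\mb A_t}\le\frac{(2j+1)\rho_t}\alpha\le\frac2\alpha\Big(\Tr(\mb Q\mb B_{t-1})-\Tr(\mb Q\mb B_t)+\sigma L^2\|\mb Q\mb x_t\|^2\Big).
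\]
Evaluating the quadratic at $\mb v$ now gives $-\wt\ell_t(\mb x_t\tp\mb v)\le\Phi_{t-1}-\Phi_t+L^2\|\mb Q\mb x_t\|^2/\alpha$, where
\[
\Phi_t=\frac12\|\mb v-\mb u_{t+1}\|_{\mb A_t}^2-\frac1{2\sigma}\log\Det(\mb A_t/\alpha)+\frac{\Tr(\mb Q\mb B_t)}{\sigma\alpha}.
\]

We next account for rounding. We always have $\|\mb F_t\|_F^2\le\sigma L^2dT$. The minimum in Eq.~\ref{eq:min} is at least $-1/(2\sigma)$, so evaluating the quadratic at $\mb 0$ shows that an exact step increases $\|\mb u\|_{\mb A}^2$ by $\cO(1)$. On polynomially bounded sets, both $\|\mb u\|_{\mb A}^2$ and $\Phi$ are Lipschitz in $(\mb u,\mb F)$ with constant $(dT)^{\cO(1)}$. By induction, a precision of $(dT)^{-\cO(1)}$ keeps $\|\mb u_t\|^2=\cO(T)$ and changes each of them by at most $1/T$ per round. Each of the $\cO(rj)$ stored entries thus takes $\cO(\Lambda)$ bits.

Finally, sum over $t$, using $\Phi_0\le2\alpha$, $\Phi_t\ge-(j/\sigma)\log(1+\sigma L^2dT)$, and $\sum_t\|\mb Q\mb x_t\|^2=\tail_j$.
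\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lem.~\ref{lem:resample}]
The pairs $(\omega,\mb v')$ and $(\omega,\mb v)$ have the same law. Hence so do $(\Sigma,\mb O,\mb s,\mb V')$ and $(\Sigma,\mb O,\mb s,\mb V)$. The matrix $\mb V$ is standard Gaussian and $\mb s$ is independent of $(\Sigma,\mb O,\mb V)$. This proves (1).

For (2), we use the monotonicity argument behind the inequalities of \citet{han}. Let $\mb g_1,\dots,\mb g_{2n}$ be the columns of $\mb U\mb O$, which are i.i.d.\ $\cN(\mb 0,\mb I_p)$ given $\mb O$. Let
\[
\delta_j=I(\mb g_j;\Sigma\mid\mb g_1,\dots,\mb g_{j-1},\mb O)=\frac p2\log(2\pi e)-h(\mb g_j\mid\mb g_1,\dots,\mb g_{j-1},\Sigma,\mb O).
\]
The chain rule gives $\sum_j\delta_j\le n\delta$. The law of $\mb O$ is invariant under column permutations, and $\mb O$ is independent of $(\mb U,\Sigma)$. Therefore
\[
h(\mb g_{j+1}\mid\mb g_1,\dots,\mb g_j,\Sigma,\mb O)\le h(\mb g_{j+1}\mid\mb g_2,\dots,\mb g_j,\Sigma,\mb O)=h(\mb g_j\mid\mb g_1,\dots,\mb g_{j-1},\Sigma,\mb O).
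\]
So the $\delta_j$ are nonnegative and nondecreasing. It follows that $(n+1)\delta_n\le n\delta$, and in particular $\delta_n\le\delta$.

Choose an orthogonal $n\times n$ matrix $\mb R$, as a function of $\mb s$, whose last column is $\mb q$. Then $\mb O'=\mb O\operatorname{diag}(\mb R,\mb I_n)$ is Haar and independent of $(\mb s,\mb U,\Sigma)$. The $n$-th column of $\mb U\mb O'$ is $\mb V\mb q$. Given $\mb s$, its first $n-1$ columns carry the same information as $\mb V(\mb I-\mb q\mb q\tp)$. Thus
\[
\E\,\KL\Big(\operatorname{law}\big(\mb V\mb q\mid\Sigma,\mb O,\mb s,\mb V(\mb I-\mb q\mb q\tp)\big)\,\Big\|\,\cN(\mb 0,\mb I_p)\Big)=\delta_n\le\delta .
\]
Conditioning further on $(\mb I-\mb P_H)\mb V\mb q$ amounts to conditioning on $\omega$. The standard Gaussian is a product over $H$ and $H^\perp$, so the chain rule for divergence gives
\[
\E\,\KL\big(\operatorname{law}(\mb v\mid\omega)\,\big\|\,\cN(\mb 0,\mb P_H)\big)\le\delta .
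\]

Let $P$ be the law of $(\omega,\mb v,\mb v')$. Let $Q$ be the law obtained when $\mb v'$ is instead drawn from $\cN(\mb 0,\mb P_H)$. The last display says that $\KL(P\|Q)\le\delta$. With $D=\dim H\ge p/2$, a ball of radius $\varepsilon\sqrt p$ in $H$ has volume at most $(2\pi e\varepsilon^2p/D)^{D/2}$, and the Gaussian density is at most $(2\pi)^{-D/2}$. Hence
\[
Q\big(\|\mb v'-\mb v\|\le\varepsilon\sqrt p\big)\le(2e\varepsilon^2)^{p/4},
\]
and Eq.~\ref{eq:fano} gives (2).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Let $\kappa=\sqrt{k\lambda/T}\le1$. We fill unused rounds with $\mb x_t=\mb 0$ and $y_t=0$, which cannot lower the regret.

\textbf{Step 1: A bound for any memory.} Take $\theta=\kappa/\sqrt k$ and $m=\lceil1/(6\theta^2)\rceil\le k/\kappa^2$. For $j=1,\dots,k$, show $\kappa\mb e_j$ for $m$ rounds with labels of mean $\theta s_j$, where the $s_j$ are independent uniform signs. This takes $km\le T$ rounds, and $\|\mb K_T\|=m\kappa^2\le\lambda$. By Prop.~\ref{prop:coin}, the expected regret against $\sum_js_j\mb e_j/\sqrt k$ is at least $km\theta^2/4\ge k/24$.

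\textbf{Step 2: Choosing the parameters.} For Alg.~\ref{alg:adv}, let $n=\lfloor k/3\rfloor$ and $p=d-2n$. Then $n\ge k/4$ and $p\ge\max\{2d/3,4n\}$. Set
\[
\varepsilon=\exp\Big(-41-\frac{120M}{dk}\Big),\qquad J_0=\min\Big\{\frac n{\log(6n)},\ \frac\varepsilon{18}\sqrt{\frac\lambda n}\Big\},\qquad J=\lfloor J_0\rfloor .
\]
It suffices to force regret $nJ_0/96$, and then use the better of the two adversaries. If $J=0$, Step 1 already does so. Otherwise $J\ge J_0/2$, and we now set
\[
\theta=\frac{\kappa\varepsilon}{44\sqrt{nJ}},\qquad m=\Big\lceil\frac1{6\theta^2}\Big\rceil\le\frac{324\,nJ}{\kappa^2\varepsilon^2}.
\]
The joint law of $(\mb U,\Sigma)$ at the start of an epoch is determined by the player and the earlier epochs. The conditional laws that the adversary samples from are therefore well defined, by induction. Call an epoch \emph{successful} if it passes the test in line 5.

\textbf{Step 3: The stream is admissible.} In a successful epoch, $\|\mb X\|^2\le\kappa^2(p+25p)/(36p)\le\kappa^2$. So $\|\mb x_t\|\le\kappa$ and
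\[
\|\mb K_T\|\le mJ\kappa^2\le324\,nJ^2/\varepsilon^2\le\lambda .
\]
The epochs take $nJm\le n\lambda/\kappa^2\le T$ rounds. Every point lies in the span of the $2n$ columns of $\binom{\sqrt p\,\mb I}{\mb U}$ and the vectors $\binom{\mb 0}{\mb z_i}$, where $\mb z_i$ comes from epoch $i$. The rank is thus at most $2n+J\le k$.

\textbf{Step 4: One comparator fits all epochs.} For successful epochs $i'<i$, the vector $\mb z_i$ is orthogonal to a net point within $1/(2J)$ of $\mb z_{i'}/\|\mb z_{i'}\|$. The Gram matrix of the normalized vectors therefore has off-diagonal entries at most $1/(2J)$ in absolute value, and smallest eigenvalue at least $1/2$. So there is an $\mb f$ with $\mb z_i\tp\mb f=1$ for all successful $i$ and
\[
\|\mb f\|^2\le2\sum_i\|\mb z_i\|^{-2}\le\frac{2J}{\varepsilon^2p}.
\]
Define
\[
\mb w=\frac{6\theta\sqrt{pn}}\kappa\begin{pmatrix}-\mb U\tp\mb f/\sqrt p\\ \mb f\end{pmatrix},
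\]
or $\mb w=\mb 0$ if no epoch succeeds. In every successful epoch, $\mb X\tp\mb w=\theta\sqrt n\,(\mb V'-\mb V)\tp\mb f=\theta\mb s$. Moreover,
\[
\|\mb w\|^2\le\frac{36\,\theta^2pn}{\kappa^2}\cdot26\cdot\frac{2J}{\varepsilon^2p}=\frac{1872}{44^2}<1 .
\]
Although $\mb w$ depends on the whole game, its predictions in an epoch are fixed before the labels of that epoch are drawn.

\textbf{Step 5: Most epochs succeed.} The net can be taken to have at most $(1+4J)^p$ points, so $\cL$ has at most $(6J)^{pJ}\le e^{pn}$ possible values. Also $\dim H\ge p-J\ge p/2$. Lem.~\ref{lem:resample} therefore applies with $\delta=M/n+p$. We have
\[
\frac{\delta+\log2}p\le2+\frac{6M}{dk},\qquad\log\frac1{2e\varepsilon^2}\ge40\Big(2+\frac{6M}{dk}\Big),
\]
so $\Prob(\|\mb z\|\le\varepsilon\sqrt p)\le1/10$. Both $\mb U$ and $\mb V'$ are standard Gaussian with at most $p$ columns, so each has norm above $5\sqrt p$ with probability at most $e^{-9p/2}$. Each epoch thus succeeds with probability at least $7/8$.

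\textbf{Step 6: Bounding the regret.} Fix an epoch. Let $Z\in[0,nm]$ count the rounds with $s_j\wh y_t\le0$, where $j$ is the column being shown, if lines 6 and 7 were executed regardless of the test. For this purpose, extend the player arbitrarily to inputs outside the unit ball. By Lem.~\ref{lem:resample}, the signs are independent and uniform given the initial state and all points of the epoch. The player's only information about $s_j$ is then in the earlier labels of column $j$. Prop.~\ref{prop:coin} gives $\E Z\ge nm/4$, and so
\[
\E\big[Z\,\mathbb I\{\text{success}\}\big]\ge nm/4-nm/8=nm/8 .
\]
Success is decided before the labels are drawn, so Eq.~\ref{eq:excess} still holds conditionally on it. The expected regret of the epoch against $\mb w$ is therefore at least $\theta^2nm/8\ge n/48$. Summing over epochs gives $\E R_T\ge nJ/48\ge nJ_0/96$.

For a deterministic player, some outcome of the adversary's coins gives a stream whose regret is at least this expectation.
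\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:threshold}]
Take $\lambda=T/k$. Then $\sqrt{k\lambda}\,e^{-120M/(dk)}\ge T^{2/5}\ge k^2$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:poly}]
Take $\lambda=Tk^{-\beta}$, which lies in $[k,T/k]$. A stream of rank at most $k$ with $\|\mb K_T\|\le\lambda$ satisfies the decay condition. Since $\sqrt{k\lambda}=\sqrt{Tk^{1-\beta}}\le k^2$, Thm.~\ref{thm:lower} gives $\Omega(\sqrt{Tk^{1-\beta}}/\log k)$.

Conversely, $dk$ bits allow Alg.~\ref{alg:fd} to use $j=\Theta(k/\Lambda)$, and $\tail_j=\cO(Tj^{1-\beta})$. With $\alpha=\sqrt{Tj^{1-\beta}}$, Prop.~\ref{prop:fd} gives regret $\cO(k+\sqrt{Tj^{1-\beta}})$. This is $\wt\cO(\sqrt{Tk^{1-\beta}})$ because $k\le\sqrt{Tk^{1-\beta}}$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:gauss}]
Apply Thm.~\ref{thm:lower} with $\lambda=k^3$, so that $\|\mb x_t\|^2\le\kappa^2=k^4/T$. The Gaussian kernel equals
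\[
e^{-\|\mb x\|^2/2}\,e^{-\|\mb x'\|^2/2}\sum_{i\ge0}(\mb x\tp\mb x')^i/i! .
\]
On the stream, the terms $i\le1$ give a matrix of rank at most $k+1$. The others give a positive semi-definite matrix of trace at most $T\kappa^4/2\le1$. By Weyl's inequality, $\deff(1)\le k+2$.

For $\|\mb w\|\le1$, the function $f(\mb x)=e^{-\|\mb x\|^2/2}\,\mb x\tp\mb w$ has Hilbert norm at most $1$, and $|f(\mb x_t)-\mb x_t\tp\mb w|\le\kappa^3/2$. Its total loss exceeds that of $\mb w$ by at most $2T\kappa^3=2k^6/\sqrt T\le2$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

Call a window $I$ \emph{good} if $\|\bPi_I\|^2\le200\,d/r$ and there is a subspace $W$ such that
\begin{equation}\label{eq:good}
\|\bPi_I\mb x\|\ge\tfrac12\|\mb x\|\ \text{ for all }\mb x\in W,\qquad\sum_{t\in I}(\mb x_t\tp\mb h)^2\le2\mu\|\mb h\|^2\ \text{ for all }\mb h\perp W .
\end{equation}
Both theorems follow from the next lemma, which holds for every realization of the game.

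\begin{lemma}\label{lem:cover}
Suppose that $\deff(\mu)\le k\le N$, and that the rounds can be partitioned into at most $N$ windows, each of which is good or consists of one round. Then Alg.~\ref{alg:refresh} has $R_T=\cO\big(Nk\Lambda+\sqrt{TN\mu d/r}\big)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Following one copy.} Let $a_{t,I}=\ell_t'(\wh y_t)(\wh y_t-\wh y_{t,I})$. Then $|\eta a_{t,I}|\le1/2$ and $\sum_{I\ni t}\pi_Ia_{t,I}=0$. Give future windows weight $1$ and let finished windows keep their last weight. The total weight never increases, so every weight is at most $2T$. Rounding shrinks a weight by a total factor no smaller than $(1-1/T)^T\ge1/4$. By Asm.~\ref{as:curv} and the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
\[
\sum_{t\in I}\big(\ell_t(\wh y_t)-\ell_t(\wh y_{t,I})\big)\le\sum_{t\in I}\big(a_{t,I}-\eta a_{t,I}^2\big)\le\frac{\log(8T)}\eta .
\]

\textbf{Step 2: The regret of a good copy.} Fix $\|\mb w\|\le1$ and a good window $I$. Let the columns of $\mb E$ be an orthonormal basis of its subspace $W$, and put
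\[
\mb v=\bPi_I\mb E\,(\mb E\tp\bPi_I\tp\bPi_I\mb E)^{-1}\mb E\tp\mb w,\qquad\mb h=\bPi_I\tp\mb v-\mb w .
\]
Then $\|\mb v\|\le2$, $\mb h\perp W$, and $\|\mb h\|^2=\cO(d/r)$. The errors $e_t=(\bPi_I\mb x_t)\tp\mb v-\mb x_t\tp\mb w=\mb x_t\tp\mb h$ therefore satisfy $\sum_{t\in I}e_t^2=\cO(\mu d/r)$.

Let $\mb Q$ project onto the orthogonal complement of the top $2k$ eigenvectors of $\sum_{t\le T}\mb x_t\mb x_t\tp$. The sketched points of $I$ have $\tail_{2k}$ at most $\|\bPi_I\|^2\sum_{t\in I}\|\mb Q\mb x_t\|^2$, and squared norms at most $\|\bPi_I\|_F^2=d$. By Prop.~\ref{prop:fd}, the regret of this copy against $\mb w$ is
\[
\cO\Big(k\Lambda+\frac dr\sum_{t\in I}\|\mb Q\mb x_t\|^2+\sqrt{|I|\mu d/r}+\mu d/r\Big).
\]

\textbf{Step 3: Summing.} A single round costs at most $2L$. By Eq.~\ref{eq:tail}, $\sum_t\|\mb Q\mb x_t\|^2\le2\mu N$. With Cauchy--Schwarz, the total is $\cO(Nk\Lambda+\sqrt{T\Delta}+\Delta)$, where $\Delta=N\mu d/r$. If $\Delta\le T$, the last term is at most $\sqrt{T\Delta}$. Otherwise the claim follows from $R_T\le2LT$.
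\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Each of the $\cO(\Lambda)$ active windows stores a seed, a copy of Alg.~\ref{alg:fd}, and a floating-point weight in $[4^{-T},2T]$. These take $\cO(rk\Lambda)$ bits per window.

Let $\mb C_t=\mu\mb I+\sum_{s\le t}\mb x_s\mb x_s\tp$. Define breakpoints by $t_0=0$, with $t_{i+1}$ the first $t$ such that $\Det\mb C_t>2\Det\mb C_{t_i}$. By Prop.~\ref{prop:logdet} there are $\cO(k\Lambda)$ breakpoints. Call the rounds strictly between $t_i$ and the next breakpoint (or $T+1$) \emph{stretch} $i$. For $t$ in stretch $i$, the matrix $\mb C_{t_i}^{-1/2}\mb C_t\mb C_{t_i}^{-1/2}$ has eigenvalues at least $1$ and determinant at most $2$. Hence
\[
\sum_{t_i<s\le t}\mb x_s\mb x_s\tp\preceq\mb C_{t_i}.
\]
Let $W_i$ be spanned by the eigenvectors of $\mb C_{t_i}$ with eigenvalue above $2\mu$. By Eq.~\ref{eq:tail}, $\dim W_i\le2k$. Every window inside stretch $i$ satisfies the second condition of Eq.~\ref{eq:good} with $W=W_i$.

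Associate with each window $I$ the subspace $W_i$ of the last breakpoint strictly before its first round. This subspace is determined before $\bPi_I$ is drawn, so Prop.~\ref{prop:sketch} applies conditionally on the past. By a union bound, with probability at least $1-4Te^{-c_2r}\ge1-1/T$, every window contained in a stretch is good. Each stretch is a disjoint union of $\cO(\Lambda)$ windows, and the breakpoints are single rounds. Lem.~\ref{lem:cover} with $N=\cO(k\Lambda^2)$ gives the bound. For streams of rank at most $k$, take $\mu=1/(dT)$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:step}]
The lower bounds are Cor.~\ref{cor:threshold} and Thm.~\ref{thm:lower}. The second upper bound is Prop.~\ref{prop:fd} with $j=k$ and $\alpha=1$. For the first, use Thm.~\ref{thm:upper} with $r=\lceil3c_0k\rceil$. If $c_1$ is large, then $r\le d$ whenever the stated range of $M$ is nonempty. The failure event adds at most $2L$ to the expected regret.
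\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:det}]
Draw the sketches independently. Take a $1/(4\sqrt d)$-net, in operator norm, of the $d\times2k$ matrices with orthonormal columns. It has at most $(1+8\sqrt d)^{2dk}$ elements. By Prop.~\ref{prop:sketch}, for one element, the probability that at least $N_0$ windows violate (i) on its column space is at most $(2Te^{-c_2r})^{N_0}\le e^{-c_2rN_0/2}$. For a suitable $N_0=\cO(dk\Lambda/r)$, this happens for some element with probability at most $1/4$. Some window violates (ii) with probability at most $1/4$.

Fix sketches for which neither event occurs. Since $\|\bPi_I\|\le\sqrt d$, passing to the nearest net element changes singular values by at most $1/4$. So for \emph{every} subspace $W$ of dimension $2k$, fewer than $N_0$ windows violate the first condition of Eq.~\ref{eq:good}.

Given a stream, let $W$ be spanned by the top $2k$ eigenvectors of $\sum_t\mb x_t\mb x_t\tp$. By Eq.~\ref{eq:tail}, every window satisfies the second condition of Eq.~\ref{eq:good}. Thus fewer than $N_0$ windows are not good. Start from the window $\{1,\dots,T\}$, and repeatedly halve any window that is neither good nor a single round. This stops after fewer than $N_0$ splits. Lem.~\ref{lem:cover} with $N=\cO(k\Lambda/\gamma)$ gives the result.
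\end{proof}

\end{document}
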